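\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cY}{\mathcal{Y}}
\DeclareMathOperator{\key}{key}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title{Exact Online Changepoint Detection in High Dimension: Searching a Convex Hull Without Listing Its Vertices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood ratio statistic for a single changepoint in a $p$-dimensional stream can be computed online by visiting the vertices of a convex hull. This takes of order $\log(n)^p$ likelihood evaluations at time $n$, and the expected total cost is known to be $\cO(n\log(n)^{p+1})$ for $p\le 3$. We remove the dimension from the exponent. We give a deterministic online algorithm that returns the exact statistic, dense or sparse, in any exponential family, with $\cO(p^6\log n)$ expected evaluations at time $n$. The constant is universal: the bound holds for all $p$, all $n$ and every distribution of the i.i.d.\ observations, with no assumption on moments, continuity or correctness of the model. It extends to streams that contain changes. The expected total cost is $\cO(p^7 n\log n)$ for the usual models, and a variant achieves $\cO(p^3 n\log n)$ for Gaussian data. For fixed $p$ and continuous i.i.d.\ data, another variant combines $\cO(n\log n)$ time with polylogarithmic storage.
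\end{abstract}

\section{Introduction}

An online changepoint procedure decides, after each observation, whether the distribution of a data stream has changed. The problem goes back to \citet{page}, and its multivariate form arises whenever several sensors are monitored together. When the change is of unknown size, a standard tool is the Generalized Likelihood Ratio (GLR) statistic \citep{sv}, which maximises the likelihood over all past locations. A direct calculation examines $n-1$ locations at time $n$, which is too slow for long streams.

There are two kinds of remedy. The first modifies the statistic by using a grid of parameters \citep{chen} or of locations \citep{moen}. These methods scale well with the dimension $p$ and have statistical guarantees, but they do not return the GLR. The second keeps the statistic exact and discards locations that can never be optimal. For $p=1$, the FOCuS algorithm \citep{focus} does so at an expected cost of $\cO(\log n)$ per observation. \citet{ward} added an upper bound that makes the cost of checking a threshold empirically constant.

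The closest work to ours is the MdFOCuS algorithm of \citet{md}. They showed that the optimal location is a vertex of a convex hull in $\RR^{p+1}$, and that for continuous i.i.d.\ data this hull has of order $\log(n)^p$ vertices. They deduced an expected total cost of $\cO(n\log(n)^{p+1})$, given a hull algorithm of at most quadratic complexity, which is available for $p\le3$. The recent software of \citet{soft} likewise costs about $\log(n)^p$ per observation, and offers an approximation beyond five dimensions. Faster hull algorithms cannot remove this factor, because it is the size of the hull itself.

In this paper we find the best vertex without listing the others. We enclose the cumulative sums of each dyadic block of time in a polytope with $\cO(p^2)$ vertices, and look inside a block only if its polytope could contain the maximum. We prove that, on average, this happens for $\cO(p^4\log n)$ blocks, whatever the distribution of the data. The exact GLR can therefore be computed at every step in expected total time $\cO(n\log n)$, with a constant that is polynomial in $p$. This improves the bound of \citet{md} in every dimension, and also covers discrete data and dependent coordinates. To our knowledge, it is the first bound for the exact multivariate GLR whose cost per observation is polynomial in $p$ and $\log n$ jointly.

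Several of our ingredients are known. The search is a best-first branch and bound on a hierarchy of regions enclosing a curve, in the manner of strip trees \citep{ballard}. \citet{grill} analysed such a search for the maximum of a scalar Brownian motion by counting near-optimal points. Our polytopes use the barycentric spanners of \citet{ak}, and the geometric formulation and the dyadic updates come from \citet{md}. Our contribution is the choice of polytopes and the distribution-free bound on the number of blocks searched.

Section~\ref{sec:setup} sets up the likelihood and recalls the cost of visiting the hull. Section~\ref{sec:poly} constructs the polytopes. Section~\ref{sec:algo} gives the main bound, the algorithm and two variants. Proofs are in the Supplementary Material.

\section{Likelihood Ratio Statistics for a Single Changepoint}\label{sec:setup}

\subsection{Problem set-up}

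Let $x_1,x_2,\ldots$ in $\RR^p$ be the sufficient statistics of the observations, and write
\[
S_t=x_1+\dots+x_t,\qquad P(t)=(t,S_t)\in\RR^{p+1}.
\]
The model has density $\exp\{\langle x,\eta\rangle-A(\eta)/2\}$ with respect to a fixed measure. The pre-change and post-change parameters $(\eta_1,\eta_2)$ range over a non-empty set $\mathcal E$. This set may fix $\eta_1$, or may allow at most $s$ coordinates to change. For $n\ge2$ define
\begin{equation}\label{eq:F}
F_n(t,z)=\sup_{(\eta_1,\eta_2)\in\mathcal E}\big\{2\langle z,\eta_1\rangle-tA(\eta_1)+2\langle S_n-z,\eta_2\rangle-(n-t)A(\eta_2)\big\}.
\end{equation}
Twice the maximised log-likelihood of a change at $\tau$ is $F_n(P(\tau))$. We assume it is finite for $1\le\tau<n$, and allow $F_n=+\infty$ elsewhere. The GLR statistic is $\max_{1\le\tau<n}F_n(P(\tau))$ minus a no-change term that is a function of $n$ and $S_n$. We denote the largest maximiser by $\hat\tau$.

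We use only two properties of $F_n$. It is a supremum of affine functions, hence convex, and it depends on the data only through $S_n$.

Operations on real numbers have unit cost. We let $c_F\ge p$ bound the cost of evaluating $F_n$ at one point, or of evaluating the no-change term. For the Gaussian mean, Poisson, binomial and exponential models with independent coordinates, $c_F=\cO(p)$. The same holds for their sparse versions, since the $s$ largest coordinate gains can be selected in linear time.

\subsection{The cost of visiting the hull}

\citet{md}, using results of \citet{kvz}, showed that for continuous i.i.d.\ data the convex hull of $n$ consecutive points $P(t)$ has on average
\begin{equation}\label{eq:hull}
\frac{2}{(n-1)!}\sum_{l\ge0}\begin{bmatrix}n\\p+1-2l\end{bmatrix}
\end{equation}
vertices, where the brackets are Stirling numbers of the first kind. For fixed $p$ this is equivalent to $2\log(n)^p/p!$.

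The count becomes linear in $n$ already in logarithmic dimension. Indeed, \eqref{eq:hull} is $2n$ times the probability that the number of cycles of a uniform permutation of $n$ items is at most $p+1$ and has the parity of $p+1$. Each parity has probability $1/2$, and the number of cycles is concentrated around $\log n$. So for $p\ge2\log n$ the hull has $(1-o(1))n$ vertices on average, and visiting them at every step takes quadratic total time.

\section{Polytope Relaxation of a Block of Candidates}\label{sec:poly}

\subsection{Enclosing a block}

A \emph{block} of level $i\ge0$ is a set $B=\{m2^i+1,\ldots,(m+1)2^i\}$ with $m$ an integer. Its \emph{ancestors} are the blocks containing it. We associate with $B$ a finite set $\cY_B\subset\RR^{p+1}$ in three steps.

\begin{enumerate}
\item \textbf{Knots.} Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $(1,x_t)$, $t\in B$. Let $J_B=\{t\in B:\Pi_{tt}>1/2\}$ be the set of observations with high leverage. The \emph{knots} of $B$ are its two endpoints and all $t\in B$ such that $t$ or $t+1$ is in $J_B$.
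\item \textbf{Residuals.} Set $R_t=0$ if $t$ is a knot. If $t$ lies between consecutive knots $k<k'$, set
\begin{equation}\label{eq:res}
R_t=\frac{k'-t}{k'-k}(S_t-S_k)-\frac{t-k}{k'-k}(S_{k'}-S_t).
\end{equation}
This is $S_t$ minus its linear interpolation between the two knots.
\item \textbf{Spanner.} Choose residuals $v_1,\ldots,v_q$, with $q\le p$, such that every $R_t$ is a linear combination of them with coefficients in $[-2,2]$. If all residuals vanish, take $q=1$ and $v_1=0$.
\end{enumerate}
We then set
\[
\cY_B=\{(k,\;S_k\pm2p\,v_r):\ k\text{ a knot of }B,\ 1\le r\le q\}.
\]
This set depends neither on $n$ nor on the model, so it is computed only once. For a singleton, $\cY_{\{t\}}=\{P(t)\}$. The knots prevent one large observation from inflating the polytope of every block that contains it.

\begin{lemma}\label{lem:enclose}
A set $\cY_B$ as above can be computed in $\cO(|B|\,p^3\log(2p))$ operations. It has at most $8p(p+1)$ points, and $P(t)\in\conv\cY_B$ for all $t\in B$.
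\end{lemma}

\subsection{Upper bounds on the likelihood}

Discrete data produce ties, which we break by time. At time $n$, the \emph{key} of a point $(t,z)$ is the pair $(F_n(t,z),t)$, and keys are compared lexicographically. The key of a block $B$ is the largest key of a point of $\cY_B$.

\begin{lemma}\label{lem:key}
If $P(\tau)$, with $1\le\tau<n$, is a convex combination of finitely many points, then one of them has a key at least $\key(P(\tau))$. In particular, $\key(B)\ge\key(P(\tau))$ whenever $\tau\in B$.
\end{lemma}

\section{Exact Online Detection in Any Dimension}\label{sec:algo}

\subsection{Bound on the number of open blocks}

We make the following assumption on the data, which need not follow the model.

\begin{assumption}\label{ass}
The vectors $x_1,\ldots,x_n$ are independent, and $\{1,\ldots,n\}$ is the union of $D$ deterministic segments, on each of which they are identically distributed.
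\end{assumption}

A stream without change has $D=1$, and a stream with one change has $D=2$. Given a function $F$ on $\RR^{p+1}$, call a block $B\subseteq\{1,\ldots,n-1\}$ \emph{open} if
\[
\max_{Q\in\cY_B}F(Q)>\max_{1\le\tau<n}F(P(\tau)).
\]
These are the blocks that their polytope fails to rule out.

\begin{theorem}\label{th:open}
Let $F$ be a supremum of affine functions on $\RR^{p+1}$ that depends on the data only through $S_n$. Under Assumption~\ref{ass}, for all $p\ge1$ and $n\ge2$, the expected number of open blocks is at most $C D p^4\log n$, where $C$ is a universal constant.
\end{theorem}

The proof is in Supplementary Material~\ref{app:open}, and its idea is as follows. If a block is open, a small translation of its points would put one of them above the current maximum. We can produce such a translation by exchanging a stretch of data before the block with a stretch after it. This preserves both $F$ and the law of the data, and it moves the maximiser close to the block. The expected number of open blocks is thus controlled by the number of blocks close to one single time point. We bound the latter uniformly over time points, so the $\log(n)^p$ vertices of the hull never enter the count.

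\subsection{A best-first online algorithm}

Algorithm~\ref{alg} starts from the maximal blocks of $\{1,\ldots,n-1\}$, of which there are at most $1+\log_2 n$. It repeatedly halves the most promising block. It has no tuning parameter.

\begin{algorithm}[ht]
\caption{Exact GLR by best-first search}\label{alg}
\begin{algorithmic}[1]
\State Read $x_1$
\For{$n=2,3,\ldots$}
\State Read $x_n$ and compute $S_n$
\State Compute and store $\cY_B$ for each block $B$ whose last element is $n-1$
\State $\mathcal L\gets$ the maximal blocks contained in $\{1,\ldots,n-1\}$
\While{the block of $\mathcal L$ with the largest key is not a singleton}
\State Replace it in $\mathcal L$ by its two halves
\EndWhile
\State Output the element of that singleton and its likelihood ratio
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
On every data stream, Algorithm~\ref{alg} outputs $\hat\tau$ and the exact GLR statistic at every step. Under Assumption~\ref{ass}, the following hold with universal constants.
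\begin{enumerate}
\item The expected number of evaluations of $F_n$ at step $n$ is $\cO(Dp^6\log n)$.
\item The search can be implemented so that the first $n$ steps take $\cO(Dp^6c_F\,n\log n)$ operations in expectation.
\end{enumerate}
\end{theorem}

For the models listed in Section~\ref{sec:setup} and bounded $D$, the total cost is $\cO(p^7n\log n)$. In every fixed dimension this is the order of univariate FOCuS. For fixed $p\ge2$ it is of smaller order than $n\log(n)^p$, the cost of the oracle considered by \citet{md}, which is given the hull for free and only evaluates its vertices. When $p$ is polylogarithmic in $n$ the cost remains quasi-linear, although the hull may then contain almost every point.

\subsection{Two variants}

In the Gaussian case the polytopes can be replaced by balls, which lowers the power of $p$.

\begin{proposition}\label{prop:gauss}
Consider the Gaussian change-in-mean model, dense or $s$-sparse, with known or unknown pre-change mean. Suppose that Assumption~\ref{ass} holds and that each $x_t$ is Gaussian with covariance $I_p$. Then a variant of Algorithm~\ref{alg} computes the exact GLR at each of the first $n$ steps in $\cO(Dp^3n\log n)$ expected operations in total.
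\end{proposition}

Algorithm~\ref{alg} stores the whole stream. In fixed dimension, we can combine it with hull pruning and match the storage bound of the dyadic algorithm of \citet{md}.

\begin{proposition}\label{prop:mem}
Fix $p$ and suppose that $c_F$ is bounded. Let the $x_t$ be i.i.d., with a density or with independent atomless coordinates. Then a variant of Algorithm~\ref{alg} computes the exact GLR at each of the first $n$ steps in expected total time $\cO(n\log n)$. It stores on average $\cO(\log(n)^{p+1})$ numbers between steps $n$ and $n+1$.
\end{proposition}

\section{Discussion}

The convex hull contains every location that could become optimal for some future data. At a given time, however, only one convex function has to be maximised. We have shown that this second task has an expected cost polynomial in $p$ and logarithmic in $n$. Since the statistic is unchanged, existing thresholds and bounds on detection delay for the dense and sparse GLR apply directly.

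Our results are complexity bounds, and we have not assessed the algorithm numerically. The constants in the proof are large, and we do not claim that the powers of $p$ are optimal. The bounds hold in expectation for independent observations, and the cost of building the polytopes is amortised over time. When $p$ grows with $n$, our storage bound is only linear in $n$. Reducing the powers of $p$ and allowing temporal dependence are natural next questions.

\newpage
\appendix
\section*{Supplementary Material}

\section{Proofs for the Polytope Relaxation}

\subsection{Proof of Lemma~\ref{lem:enclose}}

Since $\tr\Pi\le p+1$, we have $|J_B|\le2p+1$. There are therefore at most $4p+4$ knots, and $|\cY_B|\le8p(p+1)$.

The point $(t,S_t-R_t)$ is a convex combination of the points $P(k)$ at the knots. The coefficients of $R_t$ on $v_1,\ldots,v_q$ have absolute sum at most $2p$, so $R_t\in\conv\{\pm2p\,v_r:r\le q\}$. Adding the two gives $P(t)\in\conv\cY_B$.

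Leverages and residuals take $\cO(|B|p^2)$ operations. For the spanner we follow \citet{ak}. Let $q\ge1$ be the dimension of the span of the residuals. For $r=1,\ldots,q$, take as $v_r$ the residual farthest from the span of $v_1,\ldots,v_{r-1}$. In the associated Gram--Schmidt basis, the $r$th coordinate of any residual is at most that of $v_r$ in absolute value. Hence any $q$ residuals have absolute determinant at most $q!\,|\det(v_1,\ldots,v_q)|$.

While some residual has a coefficient outside $[-2,2]$ on some $v_r$, substitute it for $v_r$. Each substitution more than doubles the absolute determinant. There are thus at most $\log_2 q!$ substitutions, each costing $\cO(|B|p^2)$. \qed

\subsection{Proof of Lemma~\ref{lem:key}}

Keep only the points with positive weight. If $F_n$ exceeds $F_n(P(\tau))$ at one of them, we are done. Otherwise, convexity forces $F_n$ to equal the finite value $F_n(P(\tau))$ at all of them, and one of them has time coordinate at least $\tau$. The last claim follows from Lemma~\ref{lem:enclose}. \qed

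\section{Proof of Theorem~\ref{th:open}}\label{app:open}

At most $(D-1)\log_2n$ blocks of $\{1,\ldots,n-1\}$ meet more than one segment. It is therefore enough to fix an interval $I\subseteq\{1,\ldots,n-1\}$ on which the data are i.i.d., and to bound the expected number of open blocks inside $I$ by $\cO(p^4\log n)$.

We extend $(x_t)_{t\in I}$ to an i.i.d.\ sequence indexed by $\mathbb Z$, using fresh variables outside $I$. All the auxiliary notions defined below refer to this extended sequence, which we still write $(x_t)$. The quantities $S_t$, $P(t)$, $F$ and $\cY_B$ refer to the actual data. In this section $\hat\tau$ is the largest maximiser of $F(P(\tau))$. We set
\[
\gamma=\frac1{400},\qquad\delta=\frac1{16p},\qquad\kappa=\frac{5p}{\delta^2}=1280\,p^3.
\]

\subsection{A norm for each scale}

An \emph{extended norm} is an inner-product norm on a linear subspace of $\RR^p$, set to $+\infty$ outside that subspace. Given an extended norm $\|\cdot\|_j$ and a vector $\mu_j$, call an interval $U$ of indices \emph{$j$-calm} if
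\[
\sum_{t\in U}\|x_t-\mu_j\|_j^2\le\delta^2\quad\text{and}\quad\Big\|\sum_{t\in U'}(x_t-\mu_j)\Big\|_j\le\delta\ \text{ for every interval }U'\subseteq U.
\]
The empty interval is $j$-calm, and so is every subinterval of a $j$-calm interval.

\begin{lemma}\label{lem:scale}
For each $j\ge0$ there are a deterministic extended norm $\|\cdot\|_j$ and a deterministic vector $\mu_j$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\Delta$ be the sum of $2^j$ observations. For every $u\ne0$ there are numbers $\alpha^-,\alpha^+$ such that
\[
\PP(\langle u,\Delta\rangle\le\alpha^-)\ge\gamma,\qquad\PP(\langle u,\Delta\rangle\ge\alpha^+)\ge\gamma,
\]
and $\alpha^+-\alpha^-\ge\langle u,w\rangle$ whenever $\|w\|_j\le1/2$.
\item[(b)] An interval of $b$ indices fails to be $j$-calm with probability at most $\kappa b2^{-j}$.
\end{enumerate}
\end{lemma}

The proof combines the directional norming constants of \citet{hk} with the maximal ellipsoid of \citet{john}.

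\begin{proof}
Let $L=2^j$ and $\zeta=x_1-x_2$. For $u\in\RR^p$ and $r\ge0$ put
\[
\phi_u(r)=L\,\EE\min(r,\langle u,\zeta\rangle^2),\qquad\sigma(u)^2=\max\{r\ge0:\phi_u(r)\ge r\}.
\]
The function $\phi_u$ is continuous and non-decreasing, with $\phi_u(0)=0$ and $\phi_u(r)/r\to0$ as $r\to\infty$. So $\sigma(u)$ is finite, and $\phi_u(r)\le r$ for $r\ge\sigma(u)^2$, with equality at $r=\sigma(u)^2$.

\emph{The norm.} Write $|u|$ for the Euclidean norm. For $0<\epsilon\le1$, let $\mathcal V_\epsilon$ be the set of positive semi-definite matrices $V$ with $u^TVu\le\sigma(u)^2+\epsilon|u|^2$ for all $u$. This set is compact and convex, and contains $\epsilon I_p$. Let $V_\epsilon$ maximise the determinant on it. The first-order condition gives $\tr(V_\epsilon^{-1}V')\le p$ for every $V'\in\mathcal V_\epsilon$. Take
\[
V'=L\,\EE\left[\frac{\zeta\zeta^T}{\max(1,\zeta^TV_\epsilon^{-1}\zeta)}\right].
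\]
Since $\langle u,\zeta\rangle^2\le(u^TV_\epsilon u)(\zeta^TV_\epsilon^{-1}\zeta)$, we have
\[
u^TV'u\le\phi_u(u^TV_\epsilon u)\le\phi_u(\sigma(u)^2+\epsilon|u|^2)\le\sigma(u)^2+\epsilon|u|^2.
\]
Thus $V'\in\mathcal V_\epsilon$, and $L\,\EE\min(1,\zeta^TV_\epsilon^{-1}\zeta)=\tr(V_\epsilon^{-1}V')\le p$.

Let $V$ be the limit of $V_\epsilon$ along a sequence $\epsilon\to0$, and define
\[
\|v\|_j^2=\sup_u\{2\langle u,v\rangle-u^TVu\}.
\]
This equals $v^TV^+v$ on the range of $V$, where $V^+$ is the pseudo-inverse, and is infinite elsewhere. Along the sequence, $\|v\|_j^2\le\liminf v^TV_\epsilon^{-1}v$. Fatou's lemma and the inequality $u^TVu\le\sigma(u)^2$ give, respectively,
\begin{equation}\label{eq:norm}
\EE\min(1,\|\zeta\|_j^2)\le p/L,\qquad\langle u,w\rangle\le\sigma(u)/2\ \text{ if }\|w\|_j\le1/2.
\end{equation}

\emph{Property (a).} Let $\Delta'$ be an independent copy of $\Delta$. Then $T=\langle u,\Delta-\Delta'\rangle$ is a sum of $L$ independent symmetric terms $\langle u,\zeta_i\rangle$, with each $\zeta_i$ distributed as $\zeta$. We claim that
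\begin{equation}\label{eq:anti}
\PP(T\ge\sigma(u)/2)\ge1/192.
\end{equation}
This is clear if $\sigma(u)=0$. Otherwise, let $G=\sum_i\min(1,\langle u,\zeta_i\rangle^2/\sigma(u)^2)$. Then $\EE G=1$ and $\EE G^2\le2$, so $\PP(G\ge1/2)\ge1/8$ by the Paley--Zygmund inequality. Given the absolute values of its terms, $T$ is a Rademacher sum. Its variance $v$ is at least $\sigma(u)^2G$ and its fourth moment is at most $3v^2$. The same inequality and symmetry show that $T\ge\sqrt{v/2}$ with conditional probability at least $1/24$. This proves \eqref{eq:anti}.

Choose quantiles $\alpha^\pm$ of $\xi=\langle u,\Delta\rangle$ with
\[
\PP(\xi<\alpha^-)\le\gamma\le\PP(\xi\le\alpha^-),\qquad\PP(\xi>\alpha^+)\le\gamma\le\PP(\xi\ge\alpha^+).
\]
Then $\PP(T>\alpha^+-\alpha^-)\le2\gamma<1/192$. By \eqref{eq:anti}, $\alpha^+-\alpha^-\ge\sigma(u)/2$, and (a) follows from \eqref{eq:norm}.

\emph{Property (b).} By \eqref{eq:norm} and Fubini's theorem, some $a\in\RR^p$ satisfies $\EE\min(1,\|x_1-a\|_j^2)\le p/L$. Put
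\[
e_t=(x_t-a)\mathbf 1\{\|x_t-a\|_j\le1\},\qquad\mu_j=a+\EE e_1.
\]
When $\|x_t-a\|_j\le1$ we have $x_t-\mu_j=e_t-\EE e_t$. If an interval is not $j$-calm, one of three events therefore occurs on it: some $\|x_t-a\|_j$ exceeds $1$; the sum of the $\|e_t-\EE e_t\|_j^2$ exceeds $\delta^2$; or an initial partial sum of the $e_t-\EE e_t$ has norm above $\delta/2$. By the inequalities of Markov and Kolmogorov, the total probability is at most
\[
b\,\PP(\|x_1-a\|_j>1)+5b\delta^{-2}\,\EE\|e_1\|_j^2\le5b\delta^{-2}p/L.\qedhere
\]
\end{proof}

\subsection{Regular blocks have thin polytopes}

Call a block $B$ \emph{$j$-regular} if there is $c\in B$ such that $\{t\in B:t<c\}$ and $\{t\in B:t>c\}$ are both $j$-calm. Singletons are always $j$-regular.

\begin{lemma}\label{lem:thin}
If $B\subseteq I$ is $j$-regular, then every point of $\cY_B$ has the form $(k,S_k+w)$ with $k\in B$ and $\|w\|_j\le1/2$.
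\end{lemma}

\begin{proof}
Write $y_t=x_t-\mu_j$ and let $c$ be as in the definition. The projection $\Pi$ fixes the columns of the matrix with rows $(1,x_t)$, so
\[
(1-\Pi_{cc})\,y_c=\sum_{t\ne c}\Pi_{ct}\,y_t.
\]
Also $\sum_{t\ne c}\Pi_{ct}^2=\Pi_{cc}(1-\Pi_{cc})$. If $c\notin J_B$, the Cauchy--Schwarz inequality gives
\[
\|y_c\|_j^2\le\frac{\Pi_{cc}}{1-\Pi_{cc}}\sum_{t\ne c}\|y_t\|_j^2\le2\delta^2.
\]

Now let $k<t<k'$, with $k$ and $k'$ consecutive knots. No index in $(k,k']$ belongs to $J_B$, as it would create a knot strictly between $k$ and $k'$. Hence the sum of the $y_r$ over any subinterval of $(k,k']$ has norm at most $(2+\sqrt2)\delta\le4\delta$. Formula \eqref{eq:res} is unchanged when each $x_r$ is replaced by $y_r$, so $\|R_t\|_j\le4\delta$. Each $v_r$ is a residual, and thus $\|2p\,v_r\|_j\le8p\delta=1/2$.
\end{proof}

We will also need the bound
\begin{equation}\label{eq:irr}
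\PP(B\text{ is not }j\text{-regular})\le(\kappa|B|2^{-j})^2.
\end{equation}
To prove it, let $c$ be the first index of $B$ such that $\{t\in B:t\le c\}$ is not $j$-calm. If $B$ is not $j$-regular, then $c$ exists and $\{t\in B:t>c\}$ is not $j$-calm. The event $\{c=r\}$ is independent of the data after $r$, so two applications of Lemma~\ref{lem:scale}(b) give \eqref{eq:irr}.

Define the \emph{height} $h(B)$ as the smallest $j$, at least the level of $B$, for which $B$ is $j$-regular. It depends only on the data in $B$, and is almost surely finite by \eqref{eq:irr}.

\subsection{The exchange argument}\label{app:swap}

The \emph{discrepancy} of $N$ i.i.d.\ vectors in $\RR^p$ is the supremum, over closed half-spaces, of the absolute difference between the empirical and the true probability. Replacing one vector changes it by at most $1/N$. Half-spaces have VC dimension $p+1$. By the Vapnik--Chervonenkis inequality and Sauer's lemma \citep[Chapters 12 and 13]{dgl}, for $N\ge p+1$ the discrepancy exceeds $\epsilon$ with probability at most
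\[
8\left(\frac{eN}{p+1}\right)^{p+1}e^{-N\epsilon^2/32}.
\]
Hence there are a universal $c_1\in(0,1]$ and a power of two $N_0=2^\nu=\cO(p)$ such that
\begin{equation}\label{eq:vc}
\PP(\text{discrepancy}>\gamma/4)\le e^{-c_1N}\qquad\text{for all }N\ge N_0.
\end{equation}

The \emph{flanks} of a block $\Omega$ are its two translates by $\pm2|\Omega|$. Its \emph{window} $\Omega^*$ is the interval of length $5|\Omega|$ that begins with one flank and ends with the other. For $2^j\le|\Omega|$, cut each flank into pieces of length $2^j$ and form the sum of each piece. This gives two i.i.d.\ samples, and we let $d_j(\Omega)$ be the larger of their discrepancies.

Write $B^{(i)}$ for the ancestor of $B$ of level $i$. For $\theta\in[\gamma/4,\gamma/2]$ put
\[
g_\theta(B)=\min\{i\ge h(B)+\nu:\ d_{h(B)}(B^{(i)})\le\theta\},\qquad g(B)=g_{\gamma/4}(B).
\]
Then $g_\theta(B)\le g(B)$, and $g(B)$ is almost surely finite by \eqref{eq:vc}. Finally, with $\dist(t,B)=\min_{r\in B}|t-r|$, let
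\[
Z(t)=\#\{\text{blocks }B\subseteq I:\ \dist(t,B)\le3\cdot2^{g(B)}\},\qquad Z=\max_{t\in I}Z(t).
\]
These variables do not involve $F$. Note that $B\subseteq I$ is counted in $Z(t)$ whenever $t$ lies in the window of $B^{(i)}$ for some $i\le g(B)$.

\begin{lemma}\label{lem:swap}
The expected number of open blocks inside $I$ is at most $C\,\EE Z$, with $C$ universal.
\end{lemma}

\begin{proof}
Draw $\theta$ uniformly from $[\gamma/4,\gamma/2]$, independently of everything else. Consider first the blocks $B\subseteq I$ for which the window of $B^{(g_\theta(B))}$ is not contained in $I$. Such a window contains an endpoint of $I$, so there are at most $2Z$ of these blocks.

To count the others, fix $B\subseteq I$, an integer $j$ at least its level, and $i\ge j+\nu$ such that $\Omega=B^{(i)}$ satisfies $\Omega^*\subseteq I$. Define the events
\begin{align*}
\mathcal A_{B,j,i}&=\{B\text{ is open},\ h(B)=j,\ g_\theta(B)=i\},\\
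\mathcal A'_{B,j,i}&=\{h(B)=j,\ g_\theta(B)\ge i,\ d_j(\Omega)\le\theta+2^{j-i},\ \hat\tau\in\Omega^*\}.
\end{align*}
An \emph{exchange} swaps the data in one piece of length $2^j$ of the left flank of $\Omega$ with the data in one such piece of the right flank. Each exchange preserves the joint law of all our variables. It leaves unchanged $S_n$, the function $F$, and $P(\tau)$ for $\tau\notin\Omega^*$.

We claim that every outcome in $\mathcal A_{B,j,i}$ is sent into $\mathcal A'_{B,j,i}$ by a fraction at least $\gamma^2/4$ of the exchanges.

The first three conditions of $\mathcal A'_{B,j,i}$ hold after any exchange. Indeed, the flanks of $\Omega$ are disjoint from $B$ and from the flanks of every smaller ancestor of $B$, and $d_j(\Omega)$ changes by at most $2^{j-i}$.

For the last condition, let $M=\max_\tau F(P(\tau))$ before the exchange. Since $B$ is open, Lemma~\ref{lem:thin} gives $k\in B$ and $w$ with $\|w\|_j\le1/2$ and $F(k,S_k+w)>M$. One of the affine functions defining $F$ then exceeds $M$ at this point. Let $u$ be its gradient in the second argument, which is non-zero because $F(P(k))\le M$. We have
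\begin{equation}\label{eq:push}
F(k,S_k+w')>M\qquad\text{whenever }\langle u,w'\rangle\ge\langle u,w\rangle.
\end{equation}

Take $\alpha^\pm$ from Lemma~\ref{lem:scale}(a). As $d_j(\Omega)\le\gamma/2$, a fraction at least $\gamma/2$ of the left pieces have a sum $\Delta^-$ with $\langle u,\Delta^-\rangle\le\alpha^-$. Likewise, a fraction at least $\gamma/2$ of the right pieces have a sum $\Delta^+$ with $\langle u,\Delta^+\rangle\ge\alpha^+$. Exchanging two such pieces adds $w'=\Delta^+-\Delta^-$ to $S_k$. By \eqref{eq:push}, the value at $k$ then exceeds $M$, while the values outside $\Omega^*$ are still at most $M$. The new maximiser is thus in $\Omega^*$, and the claim holds.

Averaging over the exchanges gives
\begin{equation}\label{eq:transfer}
\PP(\mathcal A_{B,j,i})\le4\gamma^{-2}\,\PP(\mathcal A'_{B,j,i}).
\end{equation}

It remains to sum over $B$, $j$ and $i$. Fix the data and $B$. The event $\mathcal A'_{B,j,i}$ can occur only if $j=h(B)$, $\hat\tau\in I$ and $B$ is counted in $Z(\hat\tau)$. It also requires either $i=g_\theta(B)$, or
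\[
\theta<d_j(B^{(i)})\le\theta+2^{j-i}.
\]
The second possibility has probability at most $(4/\gamma)2^{j-i}$ over $\theta$. The average over $\theta$ of the number of admissible $i$ is thus at most $1+8/\gamma$. It follows that
\[
\sum_{B,j,i}\PP(\mathcal A'_{B,j,i})\le(1+8/\gamma)\,\EE Z.
\]
With \eqref{eq:transfer}, this proves the lemma with $C=2+4\gamma^{-2}(1+8/\gamma)$.
\end{proof}

\subsection{Counting the blocks close to one time point}\label{app:count}

\begin{lemma}\label{lem:tall}
For a block $\omega$ and a power of two $N$, let $X(\omega,N)$ be the number of blocks $B\subseteq\omega$ with $2^{h(B)}\ge|\omega|/N$. Then
\[
\EE\,(3/2)^{X(\omega,N)}\le2^{16\kappa N}.
\]
\end{lemma}

\begin{proof}
If $|\omega|\le N$, then $X(\omega,N)\le2N$ and the bound is clear. Otherwise, define $j\ge0$ by $2^j=|\omega|/(2N)$ and put $\rho=\kappa2^{-j}$. A counted block of length at most $2^j$ has height above $j$, so it is not $j$-regular.

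Let $T_b$ be the number of blocks that are not $j$-regular inside a given block of length $b$, itself included. Put $f(b)=\EE(3/2)^{T_b}-1$, so that $f(1)=0$. We have $T_{2b}=\chi+T+T'$, where $T$ and $T'$ are independent copies of $T_b$, and $\chi$ indicates that the whole block is not $j$-regular. With $G=(3/2)^{T+T'}\ge1$,
\[
(3/2)^{T_{2b}}-1=(G-1)+\tfrac12\chi G\le\tfrac32(G-1)+\tfrac12\chi.
\]
Taking expectations and using \eqref{eq:irr},
\[
f(2b)\le\tfrac32f(b)\,(2+f(b))+2(\rho b)^2.
\]
By induction, $f(b)\le4(\rho b)^2$ whenever $\rho b\le1/4$. Indeed, if $2\rho b\le1/4$ then $f(b)\le1/16$, and the right-hand side is at most $(99/8+2)(\rho b)^2\le4(2\rho b)^2$.

Let $b$ be the largest power of two with $\rho b\le1/4$, or $b=1$ if there is none. Then $b\le2^j$, $f(b)\le1/4$ and $|\omega|/b\le8\rho|\omega|=16\kappa N$. Fewer than $|\omega|/b$ blocks of $\omega$ are longer than $b$. The remaining counted blocks are bounded in number by a sum of $|\omega|/b$ independent copies of $T_b$. Therefore
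\[
\EE(3/2)^{X(\omega,N)}\le\left(\tfrac32\cdot\tfrac54\right)^{|\omega|/b}\le2^{16\kappa N}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:Z}
We have $\EE Z=\cO(\kappa p\log n)$, with a universal constant.
\end{lemma}

\begin{proof}
\emph{One block.} For a block $\omega$, let $W(\omega)$ be the number of blocks $B\subseteq\omega$ with $2^{g(B)}>|\omega|$. It depends only on the data in $\omega^*$. Let $N^*$ be the largest power of two $N\in[N_0,|\omega|]$ such that some flank of $\omega$, cut into $N$ pieces, has discrepancy above $\gamma/4$. If there is none, set $N^*=N_0$. Then $N^*$ is independent of the data in $\omega$, and $\PP(N^*=N)\le2e^{-c_1N}$ for $N>N_0$ by \eqref{eq:vc}.

Suppose that $B$ is counted in $W(\omega)$. By the definition of $g$, either $|\omega|2^{-h(B)}<N_0$ or $d_{h(B)}(\omega)>\gamma/4$. In both cases $|\omega|2^{-h(B)}\le N^*$. Hence $W(\omega)\le X(\omega,N^*)$.

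Put $\lambda=c_1/(32\kappa N_0)\le1$. Conditioning on $N^*$, Jensen's inequality and Lemma~\ref{lem:tall} give
\begin{equation}\label{eq:W}
\EE(3/2)^{\lambda W(\omega)}\le\EE\,e^{c_1N^*/(2N_0)}\le e^{c_1/2}+2\sum_{N\ge1}e^{-c_1N/2}=:C_2.
\end{equation}
The constant $C_2$ is universal.

\emph{One time point.} Fix $t\in I$. We use a Whitney decomposition around $t$. Call a block $\omega$ \emph{far} if $\dist(t,\omega)\ge4|\omega|$. At each level, at most $9$ blocks are not far. Let $\mathcal W$ be the deterministic family of maximal far blocks that meet $I$. Every far block $B\subseteq I$ lies in some $\omega\in\mathcal W$. If this $B$ is counted in $Z(t)$, then $3\cdot2^{g(B)}\ge4|\omega|$, so it is counted in $W(\omega)$. Thus
\begin{equation}\label{eq:Zt}
Z(t)\le9(1+\log_2n)+\Sigma(t),\qquad\Sigma(t)=\sum_{\omega\in\mathcal W}W(\omega).
\end{equation}

The parent of $\omega\in\mathcal W$ is not far. Hence $\mathcal W$ has at most $18$ blocks per level, and $\dist(t,\omega)<9|\omega|$. Every point of $\omega^*$ is then at a distance between $2|\omega|$ and $12|\omega|$ from $t$. Members of $\mathcal W$ whose levels differ by at least $3$ therefore have disjoint windows.

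We can thus split $\mathcal W$ into $54$ families, within each of which the variables $W(\omega)$ are independent. Each family has at most one block per level and, as $4|\omega|\le n$, at most $\log_2n$ members. H\"older's inequality and \eqref{eq:W} give
\[
\EE(3/2)^{\lambda\Sigma(t)/54}\le C_2^{\log_2n}.
\]

\emph{All time points.} Summing this bound over $t\in I$ and applying Jensen's inequality,
\[
\EE\max_{t\in I}\Sigma(t)\le\frac{54}{\lambda\log(3/2)}\log\big(nC_2^{\log_2n}\big)=\cO(\kappa N_0\log n).
\]
We conclude with \eqref{eq:Zt} and $N_0=\cO(p)$.
\end{proof}

By Lemmas~\ref{lem:swap} and~\ref{lem:Z}, the interval $I$ contains on average $\cO(\kappa p\log n)$ open blocks. As $\kappa=\cO(p^3)$, Theorem~\ref{th:open} is proved. \qed

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\emph{Exactness.} The list $\mathcal L$ always has a block containing $\hat\tau$. By Lemma~\ref{lem:key}, its largest key is at least $\key(P(\hat\tau))$. If this largest key belongs to a singleton, that singleton is $\{\hat\tau\}$.

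\emph{Evaluations.} Let $m$ be the number of blocks of $\{1,\ldots,n-1\}$ whose key is at least $\key(P(\hat\tau))$. Only these blocks are halved, so $\cO(m+\log n)$ keys are computed. Each takes $\cO(p^2)$ evaluations.

A block whose key equals $\key(P(\hat\tau))$ contains $\hat\tau$, and there are at most $1+\log_2n$ such blocks. A block with a strictly larger key is open for the function $F_n(t,z)+\epsilon t$, for all sufficiently small $\epsilon>0$. Theorem~\ref{th:open} applies to this function, with a bound that does not depend on $\epsilon$. Letting $\epsilon\to0$ along a sequence, Fatou's lemma gives $\EE m=\cO(Dp^4\log n)$. This proves the first claim.

\emph{Total time.} By Lemma~\ref{lem:enclose}, building all the sets $\cY_B$ up to time $n$ takes $\cO(p^3\log(2p)\,n\log n)$ operations. Keeping $\mathcal L$ in an ordinary heap would multiply the number of comparisons by a factor $\cO(\log(m+\log n))$. We avoid it with the following result of \citet{fred}, simplified by \citet{kaplan}: the $k$ largest items of a heap-ordered binary tree can be selected in $\cO(k)$ time, and hence by accessing $\cO(k)$ nodes.

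Join the maximal blocks into one binary tree, using $\cO(\log n)$ dummy nodes of top priority. Give each block, as its priority, the smallest key among itself and its ancestors in the tree. Break ties in favour of longer blocks, and then by position. The tree is heap-ordered, and the priority of a node is obtained from that of its parent by computing one key.

By Lemma~\ref{lem:key}, the priority of a singleton is its own key. So $\{\hat\tau\}$ is the first singleton in this order, and its rank is at most $m+\cO(\log n)$. Select the $k$ top nodes for $k=1,2,4,\ldots$ until the selection contains a singleton, and return the best singleton selected. This takes $\cO(m+\log n)$ key computations and other operations. Summing over the first $n$ steps proves the second claim. \qed

\section{Proofs for the Two Variants}

\subsection{Proof of Proposition~\ref{prop:gauss}}

Replace $J_B$ by $\{c_B\}$, where $x_{c_B}$ is an observation of $B$ at maximal Euclidean distance from the mean of the block. Define knots and residuals as before, and let $r_B=\max_{t\in B}|R_t|$. Let $\cY_B$ be the union, over the at most four knots $k$, of the balls $\{(k,S_k+w):|w|\le r_B\}$. This takes $\cO(p|B|)$ operations, and again $P(t)\in\conv\cY_B$ for $t\in B$.

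Let $|z|_{(s)}$ be the Euclidean norm of the $s$ entries of $z$ that are largest in absolute value, with $s=p$ in the dense case. Up to an additive function of $n$ and $S_n$, the value $F_n(k,z)$ is
\[
\frac{|S_n-z-(n-k)\eta_1|_{(s)}^2}{n-k}\qquad\text{or}\qquad\frac{n\,|z-kS_n/n|_{(s)}^2}{k(n-k)},
\]
for known and unknown $\eta_1$ respectively. Since $\max_{|w|\le r}|z+w|_{(s)}=|z|_{(s)}+r$, the key of a block costs $\cO(p)$ operations.

In the analysis, take $\delta=1/12$, $\kappa=5p/\delta^2=720p$ and $\|v\|_j=2^{-j/2}|v|$, and let $\mu_j$ be the mean of the segment. Lemma~\ref{lem:scale}(a) holds with $\alpha^\pm=\EE\langle u,\Delta\rangle\pm2^{j/2}|u|$. Lemma~\ref{lem:scale}(b) follows as before, without truncation, from $\EE\|x_t-\mu_j\|_j^2=p2^{-j}$.

We check Lemma~\ref{lem:thin}. Residuals vanish if $|B|\le2$, so let $B$ be $j$-regular with $|B|\ge4$ and exceptional index $c$. Let $\bar y$ be the mean of $y_t=x_t-\mu_j$ over $B$. Then $\|\bar y\|_j\le(\|y_c\|_j+2\delta)/4$. If $c\ne c_B$, the choice of $c_B$ gives
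\[
\|y_c\|_j\le\|y_{c_B}-\bar y\|_j+\|\bar y\|_j\le\delta+2\|\bar y\|_j\le2\delta+\tfrac12\|y_c\|_j,
\]
so $\|y_c\|_j\le4\delta$. The argument of Lemma~\ref{lem:thin} now yields $\|R_t\|_j\le6\delta=1/2$, which is its conclusion for the new sets $\cY_B$.

Sections~\ref{app:swap} and~\ref{app:count} use the norms and the sets $\cY_B$ only through Lemmas~\ref{lem:scale} and~\ref{lem:thin}. They give $\cO(D\kappa p\log n)=\cO(Dp^2\log n)$ open blocks on average. We conclude as in Section~\ref{app:main}. \qed

\subsection{Proof of Proposition~\ref{prop:mem}}

Constants in this proof may depend on $p$. A \emph{run} of a block $B$ is an interval $[k,k']$ between consecutive knots. Let $\mathcal T_B$ consist of the knots of $B$ and, for each run, the indices of the vertices of $\conv\{P(t):k\le t\le k'\}$.

\emph{What is stored.} For each maximal block $B$ we keep the Gram matrix of the rows $(1,x_t)$, the observations indexed by $J_B$, and the points indexed by $\mathcal T_B$. In the tree below $B$ we keep the singletons of $\mathcal T_B$ and the blocks both of whose halves meet $\mathcal T_B$, each with its polytope. They form a binary tree with fewer than $2|\mathcal T_B|$ nodes, and the search runs on these trees.

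By Lemma~\ref{lem:key}, $P(\hat\tau)$ is not a convex combination of other candidate points, so $\hat\tau$ is always retained. Section~\ref{app:main} therefore applies to the reduced trees, with the same bound on $m$.

\emph{Merging.} Let $B$ have halves $B_1$ and $B_2$. Their Gram matrices add. Leverages cannot increase when rows are added, so $J_B\subseteq J_{B_1}\cup J_{B_2}$, and $J_B$ can be computed from what is stored. It also follows that every knot of $B$ is a knot of $B_1$ or $B_2$. Each run of $B_1$ or $B_2$ thus lies in a run of $B$, and $\mathcal T_B$ is a subset of $\mathcal T_{B_1}\cup\mathcal T_{B_2}$ that can be computed from the stored points.

On a run, $R_t$ is an affine function of $P(t)$. Every residual is therefore a convex combination of the residuals indexed by $\mathcal T_B$, and a spanner of the latter is a spanner of all. This gives $\cY_B$.

\emph{Storage.} Almost surely, any $p+2$ of the points $P(t)$ are affinely independent. Indeed, the relevant determinant is a non-zero polynomial in the coordinates of $p+1$ independent sums, and these coordinates have a joint density or are independent and atomless.

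Conditionally on $J_B$, the observations indexed by $B\setminus J_B$ are exchangeable. The increments of any run with an interior point are among them. Formula \eqref{eq:hull} holds for walks with exchangeable increments in general position \citep{kvz}, so each run contributes on average $\cO(\log(2|B|)^p)$ vertices. There are $\cO(1)$ runs, so $\EE|\mathcal T_B|=\cO(\log(2|B|)^p)$. Summing over the maximal blocks gives the storage bound.

\emph{Time.} \citet{chan} computes the extreme points of $k$ points in general position in $\RR^d$, for fixed $d\ge2$, in time $\cO(k^{2-2/(\lfloor d/2\rfloor+1)}\log(k)^{\cO(1)})$. For $d=p+1$ this is $\cO(k^{2-\beta})$ for some $\beta\in(0,1)$. A merge applies it to runs with $\cO(k)$ points in total, where $k=|\mathcal T_{B_1}|+|\mathcal T_{B_2}|\le|B|$, and the rest of the merge takes $\cO(k)$ operations. Its expected cost is therefore
\[
\cO(|B|^{1-\beta}\,\EE k)=\cO(|B|^{1-\beta}\log(2|B|)^p).
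\]
There are at most $n2^{-i}$ blocks of level $i$, so these costs sum to $\cO(n)$. The searches take $\cO(n\log n)$ expected time, which completes the proof. \qed

\end{document}
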